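# AI-Assisted Classification under Hidden Overlap: No Short Conversation Beats a Weighted Sum

Claude

*Autonomous unpublished manuscript*

## Abstract

Can a human and an AI talk their way out of double counting? We show that they cannot, unless the length of the conversation is proportional to the amount of evidence. A group of $m$ agents holds overlapping random subsets of $N$ weak cues. They know how much their evidence overlaps, but not which cues are shared, and they may follow any interactive protocol. As $N$ grows, no conversation of $o(N)$ bits is more accurate than a weighted sum of their initial log-odds, although pooling the cues would be strictly better. With $bN$ bits on average, the best possible gain is of order $b^{2/3}$ for bounded cues and $(b\log(1/b))^{2/3}$ for Gaussian cues. It follows that correlation neglect is minimax optimal among short conversations. It also follows that a perfectly rational group can hold almost conclusive evidence and still decide almost at random. The proof rests on a new information inequality for multi-party protocols with correlated inputs, which applies even when every division of the group into two sides makes the problem easy.

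## 1 Introduction

Richer communication often does little for a team's decisions. AI explanations need not improve on a confidence score (Bansal et al., 2021), and voting accounts for most of the gain from debate among language models (Choi et al., 2025). In hidden-profile experiments, groups of people (Stasser and Titus, 1985) and of language models (Li et al., 2026) miss answers that their combined evidence supports. These findings are usually attributed to the behavior of the participants. We show that overlapping evidence can produce the same outcomes when the participants are ideal.

Our starting point is the cue-pool model of Kong et al. (2026). A worker and an AI observe overlapping sets of cues, with log-likelihood ratios $\ell_H$ and $\ell_A$. Kong et al. assume that whatever the AI says conveys only $\ell_A$. They measure the cost of correlation neglect against a Bayes-rational worker who combines the two numbers optimally. But that worker also overweights the shared cues, because she cannot separate them from the others. Explanations and dialogue are the natural remedy. We ask how much they can recover, allowing any number of agents, any number of rounds, and unlimited computation.

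Our first result is that a short conversation recovers nothing. The linear rule is asymptotically optimal among all conversations of sublinear length. For small linear budgets we determine the order of the possible gain. It is attained by comparing individual cues only when the initial verdict is close.

Our second set of results concerns correlation neglect. Adding the $m$ reports as though they were independent always retains at least a fraction $4m/(m+1)^2$ of the pooled capability, and no short conversation can guarantee more. For one human and one AI this fraction is $8/9$. For large groups it tends to zero, so hidden-profile failure can be unavoidable.

Our work draws on several literatures. Satopää et al. (2016) distinguish pooling overlapping evidence from pooling the resulting forecasts. Short conversations produce agreement (Aaronson, 2005), and agreement is accurate under additional conditions (Frongillo et al., 2023; Collina et al., 2025). We prove a limit that applies to all such protocols. Amari (1989) determined the Fisher information available when two terminals each send one symmetric summary at zero rate. Appendix C gives an interactive, multi-party counterpart.

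The closest technical work concerns two-party communication. Hadar et al. (2019) bound the information a transcript carries about a binary or Gaussian correlation, which recovers the Gap-Hamming lower bound of Chakrabarti and Regev (2012). For two agents with independent fair bits, our inequality is an infinitesimal form of theirs. Sawettamalya and Yu (2026) treat general two-party sums, with an additive loss per coordinate that sums of local functions make unavoidable. We project those functions out and incur no such loss. Woodruff and Zhang (2012) prove multi-party lower bounds for particular gap problems, whereas we need to exclude any nonvanishing advantage over a given rule. Section 2 sets up the model, Section 3 states the results, and the appendices contain the proofs and two extensions.

## 2 Model

A state $Y\in\{0,1\}$ has a uniform prior. Let $Q$ be a distribution on $\mathbb R$ with mean $0$ and variance $1$, whose log moment generating function $\psi$ is finite near $0$. Put $Q_\epsilon(dx)=e^{\epsilon x-\psi(\epsilon)}Q(dx)$. Fix the capability $\tau>0$ of the whole cue pool, and let $h=\sqrt{\tau/2}$. Given $Y$, the cues $X_1,\dots,X_N$ are independent with law $Q_{(2Y-1)h/\sqrt N}$. A standard normal $Q$ gives the cues of Kong et al., with per-cue capability $\tau/N$.

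There are $m\ge2$ agents. Cue $k$ has an *access pattern* $Z_k\in\{0,1\}^m$. The patterns are i.i.d. with a known law $P$, independent of the state and the cues. Agent $i$ observes only $\{(k,X_k):Z_{ki}=1\}$, and her log-odds are
$$\ell_i=\sum_k Z_{ki}\,\mathrm{LLR}(X_k),$$
where $\mathrm{LLR}$ is the log-likelihood ratio of one cue. Write $e_1,\dots,e_m$ for the unit vectors.

**Assumption 2.1 (Private and unseen cues).** $P(0)>0$, and $P(e_i)>0$ for every $i$.

We maintain this assumption throughout. It allows strong dependence in access. It also holds whenever each agent samples each cue independently with a probability in $(0,1)$. We say that $P$ *has overlap* if some pattern with two or more holders has positive probability.

### 2.1 The Conversation

A *conversation* is a protocol in which the agents write bits on a common board. For each value of the public randomness, it is a finite binary tree. Each internal node belongs to one agent, who chooses the next bit using her observations and private randomness. The last bit is the decision $\hat Y$, so the decision maker may use all of her own cues. The transcript $\Pi$ includes the public randomness.

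The *length* of a conversation is its expected number of bits. Let $\mathcal A_N(B)$ be the supremum of $\Pr(\hat Y=Y)$ over conversations of length at most $B$. Explanations, questions, and debate are all covered by this definition.

### 2.2 Two Benchmarks

For $Z\sim P$, define
$$u=\Pr(Z\ne0),\qquad w=(\mathbb E[ZZ^\top])^{-1}\mathbb E[Z],\qquad \gamma=\mathbb E[w\cdot Z].$$
The inverse exists by Assumption 2.1.

**Pooling.** A Bayesian observer sees every cue that some agent holds. Set $\tau_{\rm pool}=u\tau$ and $\mathcal A^{\rm pool}=\Phi(\sqrt{\tau_{\rm pool}/2})$, where $\Phi$ is the standard normal CDF.

**The linear rule.** Each agent reports her log-odds once, and the decision is $\mathbf 1\{w\cdot\ell>0\}$. Set $\tau_{\rm lin}=\gamma\tau$ and $\mathcal A^{\rm lin}=\Phi(\sqrt{\tau_{\rm lin}/2})$.

**Lemma 2.2 (Benchmark accuracies).** *As $N\to\infty$, pooling attains accuracy $\mathcal A^{\rm pool}$. For $v\ne0$, the rule $\mathbf 1\{v\cdot\ell>0\}$ attains accuracy*
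$$\Phi\!\left(h\,\frac{\mathbb E[v\cdot Z]}{\sqrt{\mathbb E[(v\cdot Z)^2]}}\right),$$
*and $O(\log N)$ bits suffice for this. The maximum over $v$ is $\mathcal A^{\rm lin}$, attained at $v=w$. If $P$ has overlap, then $\mathcal A^{\rm lin}<\mathcal A^{\rm pool}$.*

## 3 Analysis

We first determine where the best conversation lies between the two benchmarks. We then draw the consequences for correlation neglect and for welfare.

### 3.1 The Value of a Conversation

Let $L(b)=1$ if $Q$ has bounded support, $L(b)=\log(1/b)$ if $Q$ is Gaussian, and $L(b)=\log^2(1/b)$ otherwise.

**Theorem 3.1 (Value of a conversation).** *There are constants $b_0,c,C>0$, depending only on $(Q,P,\tau)$, such that the following hold for $0<b\le b_0$.*

*(i) For every $Q$,*
$$\limsup_{N\to\infty}\mathcal A_N(bN)\le\mathcal A^{\rm lin}+C\,(bL(b))^{2/3}.$$
*In particular, the best limiting accuracy of conversations of length $o(N)$ is exactly $\mathcal A^{\rm lin}$.*

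*(ii) If $P$ has overlap and $Q$ is bounded or Gaussian, then*
$$\liminf_{N\to\infty}\mathcal A_N(bN)\ge\mathcal A^{\rm lin}+c\,(bL(b))^{2/3}.$$

To improve on the linear rule, the agents must learn about the error it makes in counting cues. This error is a sum over cues of terms that no single agent can predict. The main step is to show that each bit of conversation explains only a bounded amount of the variance of such a sum.

**Theorem 3.2 (Information inequality).** *Let $Z_1,\dots,Z_N\in\{0,1\}^m$ be independent, each taking every value in $\{0,e_1,\dots,e_m\}$ with probability at least $p_*>0$. Let $r_k:\{0,1\}^m\to[-1,1]$ satisfy $\mathbb E[r_k(Z_k)\mid Z_{ki}]=0$ for all $k$ and $i$. For every protocol in which agent $i$ holds $(Z_{1i},\dots,Z_{Ni})$,*
$$\operatorname{Var}\Big(\mathbb E\Big[\sum_k r_k(Z_k)\,\Big|\,\Pi\Big]\Big)\le\frac{C_m}{p_*^2}\,I(Z_1,\dots,Z_N;\Pi),$$
*where $I$ is mutual information and $C_m$ depends only on $m$.*

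### 3.2 Correlation Neglect and Hidden Profiles

For one human and one AI, let $\tau_H=\tau\Pr(Z_H=1)$, $\tau_A=\tau\Pr(Z_A=1)$, and $\lambda=\Pr(Z_H=1\mid Z_A=1)$. These are the capabilities and overlap coefficient of Kong et al., and $w$ is their vector of Bayes-rational weights.

**Corollary 3.3 (One human and one AI).** *Let $\lambda>0$. A correlation-neglect worker who decides by the sign of $\ell_H+\beta^*\ell_A$, with trust*
$$\beta^*=\frac{(1-\lambda)\tau_H}{\tau_H-\lambda\tau_A},$$
*is asymptotically at least as accurate as any conversation of length $o(N)$. Her capability is*
$$\tau_{\rm lin}=\tau_{\rm pool}-\left(\frac1{\tau_H-\lambda\tau_A}+\frac1{(1-\lambda)\tau_A}+\frac1{\lambda\tau_A}\right)^{-1}.$$

For general $m$, define the *hidden-profile law* by placing mass $1/2$ on $0$ and mass $1/(2m+2)$ on each of $e_1,\dots,e_m,(1,\dots,1)$. Half of each agent's cues are then common to everyone and half are hers alone. She does not know which are which.

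**Corollary 3.4 (Correlation neglect is minimax optimal).** *Let $\kappa_m=4m/(m+1)^2$.*

*(i) For every $P$, the rule $\mathbf 1\{\sum_i\ell_i>0\}$ has limiting accuracy at least $\Phi(\sqrt{\kappa_m\tau_{\rm pool}/2})$.*

*(ii) Under the hidden-profile law, no conversation of length $o(N)$ has higher limiting accuracy than this bound.*

*(iii) For every $\varepsilon>0$ there are $m$, $\tau$, and $b>0$ such that, under the hidden-profile law, $\mathcal A^{\rm pool}\ge1-\varepsilon$ while $\mathcal A_N(bN)\le\frac12+\varepsilon$ for all large $N$.*

**Insight 1: The obstacle is not knowing which cues are shared.** If the access patterns were public, each cue could be assigned to one of its holders. One number per agent would then attain $\mathcal A^{\rm pool}$. Knowing the law $P$ exactly yields only $\mathcal A^{\rm lin}$.

**Insight 2: Hidden-profile failure needs no bias.** The agents in Corollary 3.4 are cooperative and optimal, and their common cues are not slanted toward the wrong answer. One agent alone has capability $2\tau_{\rm pool}/(m+1)$. After any short conversation, the whole group has less than twice that, however large it is.

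**Insight 3: The difficulty belongs to the group as a whole.** Under the hidden-profile law, two agents who merged their observations would know exactly which cues are common. For $m\ge3$, every division of the group into two sides therefore gives a two-party problem that can be solved with $O(\log N)$ bits. The corollary cannot be obtained by applying a two-party lower bound across a cut.

### 3.3 Welfare Decomposition

Kong et al. split a worker's loss against the Bayes-rational rule into a correlation-neglect cost (CNC) and an undertrust cost (UTC). Measured against pooling, the loss of a worker with accuracy $\mathcal A$ has a third term:
$$\mathcal A^{\rm pool}-\mathcal A=(\mathcal A^{\rm pool}-\mathcal A^{\rm lin})+\mathrm{CNC}+\mathrm{UTC}.$$
By Theorem 3.1, $\mathrm{CNC}+\mathrm{UTC}$ is exactly what can be recovered by changing both the worker's behavior and the design of a short dialogue. Their restriction to a one-number message therefore loses nothing in this model.

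There are two **design implications** for the remaining term. First, an AI that knows which cues the worker has seen can remove the term with a single number. Second, when evidence must be compared, the comparison should be reserved for close calls, as in the protocol that proves Theorem 3.1(ii). Huang et al. (2026) repair hidden-profile failures by broadcasting a fingerprint of every fact. In our model, some cost linear in the number of facts is necessary.

## 4 Conclusion

When evidence consists of many weak cues and nobody knows which are shared, a weighted sum of initial beliefs is as good as any short conversation. Some double counting is then unavoidable, and ignoring the correlation altogether is optimal in the worst case. The results are asymptotic in $N$ with $m$ fixed, and our constants grow exponentially in $m$. They do not cover tasks settled by a few decisive cues. They limit what an explanation can convey, and leave open how it affects a worker's trust.

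## A Proofs for Section 2

For $|\theta|\le h$, let $\mathbb P_\theta$ be the law under which the cues are i.i.d. from $Q_{\theta/\sqrt N}$. The two states correspond to $\theta=\pm h$. All $o(1)$ terms are uniform in $\theta$.

The cue mean $\mu=\psi'(\theta/\sqrt N)$ satisfies $\sqrt N\mu=\theta+o(1)$. The variance tends to $1$ and the third absolute moment stays bounded. By the Berry–Esseen theorem, whenever $\mathbb E[g(Z)^2]>0$,
$$N^{-1/2}\sum_kX_k\,g(Z_k)\ \Rightarrow\ \mathcal N\big(\theta\,\mathbb E[g(Z)],\ \mathbb E[g(Z)^2]\big)\quad\text{uniformly in }\theta.\tag{1}$$

**Proof of Lemma 2.2.** We have $\mathrm{LLR}(x)=2hx/\sqrt N+O(N^{-3/2})$, where the error does not depend on $x$. The accuracy formulas follow from (1) with $g=\mathbf 1\{z\ne0\}$ and $g=v\cdot z$.

To use $O(\log N)$ bits, agent $i$ announces $N^{-1/2}\sum_kZ_{ki}X_k$, clipped to $[-N,N]$ and rounded to a multiple of $1/N$. We call these the *rounded reports*. The exact reports have bounded second moments, so the error is $o(1)$ in $L^1$.

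The definition of $w$ says that $\mathbb E[(1-w\cdot Z)Z]=0$. Hence $\mathbb E[v\cdot Z]=\mathbb E[(v\cdot Z)(w\cdot Z)]$ and $\gamma=\mathbb E[(w\cdot Z)^2]>0$. Cauchy–Schwarz shows that $v=w$ is optimal. Finally,
$$u-\gamma=\mathbb E\big[(\mathbf 1\{Z\ne0\}-w\cdot Z)^2\big].\tag{2}$$
If this vanishes, then $w_i=1$ for all $i$ because $P(e_i)>0$, and so $P$ has no overlap. ∎

## B Proofs for Section 3

### B.1 Proof of Theorem 3.2

Write $W=\sum_kr_k(Z_k)$, and let $I$ be the mutual information in the statement, in nats. We construct a variable $T$ that is close to $W$ and has conditional mean zero given $\Pi$. The conditioning in Step 1 and the cut-and-paste argument in Step 2 follow Bar-Yossef et al. (2004). Step 5 adapts the pinning method of Montanari (2008) and Raghavendra and Tan (2012).

We may fix the public randomness. By continuity on a finite tree, we may also assume that every node sends each bit with positive probability on every input. Collecting each agent's moves along a transcript $\pi$ gives
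$$\Pr(\Pi=\pi\mid Z_1,\dots,Z_N)=\prod_i f_{\pi,i}(Z_{1i},\dots,Z_{Ni}),\qquad f_{\pi,i}>0.$$

*Step 1: Erasures.* Let $t_0=p_*/m$ and $0<t\le t_0$. Let $*_i$ be the vector with the symbol $*$ in position $i$ and zeros elsewhere. Independently for each $k$, attach to $Z_k$ a label $D_k$, which the protocol does not see. For each $i$, the pairs $(Z_k,D_k)=(0,*_i)$ and $(e_i,*_i)$ have probability $t$ each. Otherwise $D_k=Z_k$. Given the labels $D$, the starred entries are independent fair bits and all other entries are known.

Extend $f_{\pi,i}$ to $\{0,1,*\}^N$ by averaging over starred entries. Let $q_{ji}(y)$ be its value at $(D_{1i},\dots,D_{Ni})$ with entry $j$ replaced by $y\in\{0,1\}$. For fixed $j$ and $D_{-j}$, put
$$p_z(\pi)=\prod_iq_{ji}(z_i).$$
This is the law of the transcript when $Z_j$ is set to $z$ and the other inputs are drawn given $D_{-j}$. It is a probability distribution for every $z\in\{0,1\}^m$, including those outside the support of $Z_j$. Define
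$$\xi_{ji}=\frac{q_{ji}(1)-q_{ji}(0)}{q_{ji}(1)+q_{ji}(0)},\qquad F_j(D_{-j})=\sum_\pi\sum_{z\in\{0,1\}^m}p_z(\pi)\sum_i\xi_{ji}^2,\qquad H(t)=\sum_j\mathbb E[F_j].$$
The function $H$ is a polynomial in $t$ and is nonnegative on $(0,t_0]$.

*Step 2: A bound on $H$.* Let $\Delta(p,p')=\sum_\pi(p-p')^2/(p+p')$. Then
$$F_j=\sum_i\sum_{z:z_i=0}\Delta(p_z,p_{z+e_i}),\qquad \|\sqrt p-\sqrt{p'}\|_2^2\le\Delta(p,p')\le2\|\sqrt p-\sqrt{p'}\|_2^2.$$
If $z$ and $z'$ have disjoint supports, then $p_{z+z'}\,p_0=p_z\,p_{z'}$. Therefore $\|\sqrt{p_{z+z'}}-\sqrt{p_0}\|_2=\|\sqrt{p_z}-\sqrt{p_{z'}}\|_2$. The triangle inequality and induction give $\|\sqrt{p_z}-\sqrt{p_0}\|_2\le\sum_l\|\sqrt{p_{e_l}}-\sqrt{p_0}\|_2$ for every $z$. Consequently
$$F_j\le2^{m+2}m^2\sum_l\Delta(p_0,p_{e_l}).$$

By Pinsker's inequality, a fair bit sent through a channel with output laws $p,p'$ carries information at least $\Delta(p,p')/4$. Each label $*_l$ has probability $2t$. The $Z_j$ are independent given $D$, and $D$ is independent of $\Pi$ given the inputs. Hence
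$$\frac t2\sum_{j,l}\mathbb E[\Delta(p_0,p_{e_l})]\le\sum_jI(Z_j;\Pi\mid D)\le I(Z_1,\dots,Z_N;\Pi\mid D)\le I.$$
Combining the last two displays gives
$$H(t)\le2^{m+3}m^2I/t.\tag{3}$$

*Step 3: The comparison variable.* Evaluating at $\pi=\Pi$, define
$$a_{ji}(y)=\frac{2q_{ji}(1-y)}{q_{ji}(0)+q_{ji}(1)}=1\pm\xi_{ji},\qquad T_j=r_j(Z_j)\prod_ia_{ji}(Z_{ji}),\qquad T=\sum_jT_j.$$
The product $q_{ji}(y)a_{ji}(y)$ does not depend on $y$. Given $(\Pi,D_{-j})$, the law of $Z_j$ is its prior reweighted by $\prod_iq_{ji}(z_i)$. Thus $\mathbb E[T_j\mid\Pi,D_{-j}]$ is a multiple of $\mathbb E[r_j(Z_j)]=0$.

For $k\ne j$, conditioning also on $Z_k$ changes at most one factor of this weight, that of the agent starred in $D_k$. Since $r_j$ is orthogonal to every function of one coordinate, we still have $\mathbb E[T_j\mid\Pi,D_{-j},Z_k]=0$. In particular, $\mathbb E[T_j\,r_k(Z_k)]=0$. It follows that
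$$\operatorname{Var}(\mathbb E[W\mid\Pi])\le\mathbb E[(W-T)^2]=\sum_j\mathbb E[(r_j(Z_j)-T_j)^2]+\sum_{j\ne k}\mathbb E[T_jT_k].\tag{4}$$
We have $|1-\prod_i(1\pm\xi_{ji})|\le2^{m-1}\sum_i|\xi_{ji}|$ and $\sum_i\mathbb E[\xi_{ji}^2]\le\mathbb E[F_j]$. So the first sum in (4) is at most $m4^{m-1}H(t)$.

*Step 4: The cross terms are of second order.* Fix $j\ne k$, a transcript $\pi$, and the labels $D_{-jk}$. Setting entries $j$ and $k$ of $f_{\pi,i}$ to $y$ and $y'$ gives a positive $2\times2$ matrix $q_i(y,y')$. We temporarily drop the index $i$. Let $R(y)$ be the row sums, $S(y')$ the column sums, and $s$ the total. Put
$$n=\min\{R(0),R(1),S(0),S(1)\},\qquad d=|\det q|/s,\qquad\eta=d/n.$$
Then
$$|\det q|\le\min\{R(0)R(1),\,S(0)S(1)\}\le ns,\tag{5}$$
so $\eta\le1$. Also $|q(y,y')-R(y)S(y')/s|=d$ for all $y,y'$.

The factor $a_{ji}(y)$ depends on $D_{ki}$, and $a_{ki}(y')$ depends on $D_{ji}$. Write them as $a(y\mid D_{ki})$ and $a'(y'\mid D_{ji})$, where
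$$a(y\mid y')=\frac{2q(1-y,y')}{S(y')},\qquad a(y\mid *)=\frac{2R(1-y)}s,$$
$$a'(y'\mid y)=\frac{2q(y,1-y')}{R(y)},\qquad a'(y'\mid *)=\frac{2S(1-y')}s.$$
All four lie in $[0,2]$, and
$$|a(y\mid y')-a(y\mid *)|=\frac{2d}{S(y')},\qquad|a'(y'\mid y)-a'(y'\mid *)|=\frac{2d}{R(y)}.\tag{6}$$

Let $\mathbb E^\circ$ denote expectation over the prior law of the independent pairs $(Z_j,D_j)$ and $(Z_k,D_k)$. Abbreviate $r_j=r_j(Z_j)$ and $r_k=r_k(Z_k)$. Then
$$\mathbb E[T_jT_k]=\mathbb E_{D_{-jk}}\sum_\pi\mathbb E^\circ\Big[r_jr_k\prod_ig_i\Big],\qquad g_i=q(Z_{ji},Z_{ki})\,a(Z_{ji}\mid D_{ki})\,a'(Z_{ki}\mid D_{ji}).$$
We need two facts about $g_i$.

First, it is close to a constant. The number
$$\bar g_i=\frac{R(y)S(y')}s\,a(y\mid *)\,a'(y'\mid *)=\frac{4R(0)R(1)S(0)S(1)}{s^3}$$
does not depend on $y,y'$, and it is at most $n_i$. Replace the factors $a$, $a'$, and $q$ of $g_i$, in that order, by those of $\bar g_i$. By (6) and $q(y,y')\le\min\{R(y),S(y')\}$, each replacement costs at most $4d$. Hence $|g_i-\bar g_i|\le12n_i\eta_i$.

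Second, its correlation with $r_jr_k$ is quadratic in $\eta_i$. Write $a(Z_{ji}\mid D_{ki})=a_0+\alpha$ and $a'(Z_{ki}\mid D_{ji})=a_0'+\alpha'$, where $a_0=a(Z_{ji}\mid Z_{ki})$ and $a_0'=a'(Z_{ki}\mid Z_{ji})$. Then
$$g_i=q\,(a_0+\alpha)\,a_0'+q\,a_0\,\alpha'+q\,\alpha\,\alpha'.$$
The first term depends on $(Z_j,D_j)$ only through $Z_{ji}$, so its product with $r_jr_k$ has mean zero. The same holds for the second term, which depends on $(Z_k,D_k)$ only through $Z_{ki}$. By (6), the third is at most $4d^2/n$ in absolute value. Hence $|\mathbb E^\circ[r_jr_kg_i]|\le4n_i\eta_i^2$.

Now expand $\prod_i\big(\bar g_i+(g_i-\bar g_i)\big)$ according to the set $J$ of agents who contribute $g_i-\bar g_i$. The term $J=\emptyset$ contributes zero. The term $J=\{i\}$ contributes at most $4\eta_i^2\prod_ln_l$. A term with $|J|\ge2$ contributes at most $12^{|J|}(\sum_i\eta_i^2)\prod_ln_l$. Therefore
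$$\sum_{j\ne k}\mathbb E[T_jT_k]\le13^mG(t),\qquad G(t):=\sum_{j\ne k}\mathbb E_{D_{-jk}}\sum_\pi\Big(\prod_ln_l\Big)\sum_i\eta_i^2.\tag{7}$$

*Step 5: Choice of $t$.* The law of $D_k$ has derivative $\sum_l(2\delta_{*_l}-\delta_0-\delta_{e_l})$ in $t$, where $\delta$ denotes a point mass. Moreover,
$$F_j=\sum_\pi\sum_i\frac{(q_{ji}(1)-q_{ji}(0))^2}{q_{ji}(1)+q_{ji}(0)}\prod_{l\ne i}\big(q_{jl}(0)+q_{jl}(1)\big).$$
As $D_k$ ranges over $\{0,e_l,*_l\}$, only $q_{jl}$ changes, and its value at $*_l$ is the average of its other two values. The summands with $i\ne l$ are linear in $q_{jl}$, so they cancel in the derivative. For $i=l$, use the identity
$$\sum_{y'}\frac{(q(1,y')-q(0,y'))^2}{S(y')}-\frac{(R(1)-R(0))^2}{s}=\frac{4sd^2}{S(0)S(1)}.$$
This gives
$$-H'(t)=\sum_{j\ne k}\mathbb E_{D_{-jk}}\sum_\pi\sum_i\frac{4s_id_i^2}{S_i(0)S_i(1)}\prod_{l\ne i}S_l(0).$$
Exchanging $j$ and $k$ transposes each matrix. Average the two orders, use $R_l(0),S_l(0)\ge n_l$, and apply the second inequality in (5). The result is $-H'(t)\ge2G(t)$.

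Integrating over $[t_0/2,t_0]$ shows that some $t$ in this interval has $G(t)\le H(t_0/2)/t_0$. For this $t$, (3), (4), and (7) give $\operatorname{Var}(\mathbb E[W\mid\Pi])\le C_mI/p_*^2$. ∎

### B.2 Proof of Theorem 3.1(i)

Take a conversation of length at most $bN$. Append the rounded reports, and call the extended transcript $\Pi$. It determines a number $\tilde A$ with $\mathbb E_\theta|\tilde A-A|=o(1)$, where
$$A=N^{-1/2}\sum_kX_k\,(w\cdot Z_k).$$
Implied constants below depend only on $(Q,P,\tau)$.

*Step 1: Length between the two states.* Let $S=N^{-1/2}\sum_kX_k$. Since $\psi\ge0$,
$$\frac{d\mathbb P_\theta}{d\mathbb P_0}=e^{\theta S-N\psi(\theta/\sqrt N)}\le e^{hS}+e^{-hS}.$$
As $N\psi(\pm h/\sqrt N)\to h^2/2$, the law $\mathbb P_\theta$ is at most a constant times $\mathbb P_h+\mathbb P_{-h}$. So for large $N$ the expected length under every $\mathbb P_\theta$ is $O(bN)$.

*Step 2: Decomposing the score.* Define
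$$r(z)=1-w\cdot z-\frac{1-\gamma}{P(0)}\,\mathbf 1\{z=0\}.$$
This function is orthogonal under $P$ to the constants and to each $z_i$. Thus $\mathbb E[r(Z_k)\mid Z_{ki}]=0$. The score of $\mathbb P_\theta$ is
$$N^{-1/2}\sum_k(X_k-\mu)=A-\gamma\theta+U+V+o_{L^1}(1),\tag{8}$$
where
$$U=N^{-1/2}\sum_k(X_k-\mu)\,r(Z_k),\qquad V=\frac{1-\gamma}{P(0)}\,N^{-1/2}\sum_{k:Z_k=0}(X_k-\mu).$$
Here we used $\sqrt N\mu\to\theta$ and $N^{-1}\sum_kw\cdot Z_k\to\gamma$. No agent sees the cues in $V$, so $\mathbb E_\theta[V\mid\Pi]=0$.

*Step 3: The transcript says little about $U$.* Let $M=\mathbb E_\theta[U\mid\Pi]$. Choose $K\ge1$ with $K^2=O(L(b))$ and $Q(|X|>K)\le b^2$. Split $U=U_1+U_2$ according to whether $|X_k|\le K$ or $|X_k|>K$.

The summands of $U_2$ are independent and centered. By Cauchy–Schwarz,
$$\mathbb E_\theta[U_2^2]=O\big(\mathbb E_Q[X^2\mathbf 1\{|X|>K\}]\big)+o(1)=O(b)+o(1).$$

For $U_1$, condition on the vector $\mathbf X$ of all cue values. The patterns remain i.i.d. with law $P$, and the conversation becomes a protocol on the access bits. Apply Theorem 3.2, after rescaling, to the functions $(X_k-\mu)\mathbf 1\{|X_k|\le K\}\,r(\cdot)$, which are bounded by $O(K)$. Mutual information is at most expected length, so Step 1 gives
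$$\mathbb E_\theta\big[\mathbb E_\theta[U_1\mid\Pi]^2\big]\le\mathbb E_\theta\big[\mathbb E_\theta[U_1\mid\Pi,\mathbf X]^2\big]=O(K^2b).$$
Thus, for large $N$ and all $\theta$, we have $\mathbb E_\theta[M^2]\le\sigma^2$, where $\sigma^2$ is a constant multiple of $bL(b)$.

*Step 4: From the score to accuracy.* Let $\chi=\hat Y-\mathbf 1\{\tilde A>0\}$ and $f(\theta)=\mathbb E_\theta[\chi]$. The accuracy gain over the rounded linear rule is $\frac12(f(h)-f(-h))$. Since $\chi$ is a function of $\Pi$, (8) gives
$$f'(\theta)+\gamma\theta f(\theta)=\mathbb E_\theta[\chi(\tilde A+M)]+o(1).\tag{9}$$
Whenever $\chi\ne0$, we have $\chi\tilde A=-|\tilde A|$. Hence, for any $\delta>0$,
$$\chi(\tilde A+M)\le(|M|-|\tilde A|)_+\le|M|\,\mathbf 1\{|\tilde A|\le\delta\}+\frac{M^2}{4\delta}.$$
By (1), $\mathbb P_\theta(|\tilde A|\le\delta)\le\delta/\sqrt\gamma+o(1)$. With $\delta=\sigma^{2/3}$, Cauchy–Schwarz bounds (9) above by $O(\sigma^{4/3})+o(1)$. Finally,
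$$f(h)-f(-h)=\int_{-h}^he^{\gamma(\theta^2-h^2)/2}\big(f'(\theta)+\gamma\theta f(\theta)\big)\,d\theta\le O(\sigma^{4/3})+o(1).$$
All errors are uniform over conversations, which proves the bound. Letting $b\downarrow0$ and using Lemma 2.2 gives the statement about length $o(N)$. ∎

### B.3 Proof of Theorem 3.1(ii)

We use the following result of Brody et al. (2014). With public randomness, two parties holding any sets of size at most $n$ can both find the intersection using $O(n)$ expected bits, with error probability tending to zero as $n\to\infty$. Truncating their protocol at $N^2$ bits makes it finite without affecting the limits below.

*Step 1: Selected cues.* Fix a small $\delta>0$. If $Q$ is bounded, select the cues with $k\le\delta^2N$. If $Q$ is Gaussian, select those with $|X_k|\ge K$, where $\mathbb E_Q[X^2\mathbf 1\{|X|\ge K\}]=\delta^2$. In that case $K^2\ge\log(1/\delta)$ and $Q(|X|\ge K)\le\delta^2/K^2$.

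In both cases, the selected fraction converges to a positive number $\rho\le\delta^2/L(\delta)$. Each agent knows which of her cues are selected. Define
$$M=N^{-1/2}\sum_{k\text{ selected}}X_k\big(\mathbf 1\{Z_k\ne0\}-w\cdot Z_k\big).$$

*Step 2: The protocol.* The agents announce their rounded reports. If $|\tilde A|>\delta$, they follow the sign of $\tilde A$. They do the same if some agent declares that she holds more than $2\rho N$ selected cues, an event of probability $o(1)$.

Otherwise, every pair of agents finds the intersection of their sets of selected indices. Each agent then knows the access pattern of each of her selected cues. She announces, clipped and rounded, the sum of those terms of $M$ for which she is the lowest-numbered holder. The group follows the sign of the resulting estimate of $A+M$.

The second stage occurs with probability $O(\delta)+o(1)$. For large $N$ the length is therefore $O(N\delta^3/L(\delta))$.

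*Step 3: The gain.* Let $v=(u-\gamma)\delta^2$, which is positive by Lemma 2.2. The function $\mathbf 1\{z\ne0\}-w\cdot z$ is orthogonal to $w\cdot z$, and its mean and second moment both equal $u-\gamma$. By the central limit theorem, $A$ and $M$ converge under $\mathbb P_\theta$ to independent Gaussians with laws $\mathcal N(\gamma\theta,\gamma)$ and $\mathcal N(v\theta,v)$.

The limiting law has density $\exp(\theta(A+M)-\theta^2(\gamma+v)/2)$ relative to $\theta=0$. In terms of these Gaussians, the limiting gain over the linear rule is
$$e^{-h^2(\gamma+v)/2}\,\mathbb E_0\Big[\sinh(h|A+M|)\,\mathbf 1\{|A|\le\delta,\ A(A+M)<0\}\Big].$$
Restrict the expectation to the event $\{0<A\le\delta,\ M<-2\delta\}$. There the integrand is at least $h\delta$. The event has probability of order $\delta$, because $\mathbb P_0(M<-2\delta)=\Phi(-2/\sqrt{u-\gamma})$ does not depend on $\delta$. The gain is thus at least a constant times $\delta^2$.

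Take $\delta=c'(bL(b))^{1/3}$ with a small constant $c'$. For small $b$ we have $L(\delta)\ge L(b)/4$, so the length is at most $bN$. ∎

### B.4 Proofs of the Corollaries

**Proof of Corollary 3.3.** The equations defining $w$ are $\tau_Hw_H+\lambda\tau_Aw_A=\tau_H$ and $\lambda w_H+w_A=1$. Their solution has $w_H>0$ and $w_A/w_H=\beta^*$. The worker therefore implements the linear rule, and Theorem 3.1(i) applies.

On the three nonzero patterns, the functions orthogonal to $z_H$ and $z_A$ in $L^2(P)$ are the multiples of $(1/P(10),\,1/P(01),\,-1/P(11))$. This vector has inner product $1$ with the constant function and squared norm $\sum_{z\ne0}1/P(z)$. By (2), $u-\gamma$ is the squared norm of the projection of the constant function onto it, namely $\big(\sum_{z\ne0}1/P(z)\big)^{-1}$. Multiplying by $\tau$ gives the formula. ∎

**Proof of Corollary 3.4.** Let $n=\sum_iZ_i$ be the number of holders of a cue. By Lemma 2.2, the unweighted sum has capability $\tau(\mathbb En)^2/\mathbb E[n^2]$. Part (i) is then the Kantorovich inequality. Indeed, $(n-1)(m-n)\ge0$ when $n\ge1$, so
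$$\mathbb E[n^2]\le(m+1)\mathbb En-mu\le\frac{(m+1)^2(\mathbb En)^2}{4mu}.$$

The hidden-profile law is symmetric in the agents, so the entries of $w$ are equal and positive. It has $u=1/2$, $\mathbb En=m/(m+1)$, and $\mathbb E[n^2]=m/2$. Thus $\tau_{\rm lin}=\kappa_m\tau_{\rm pool}$, and Theorem 3.1(i) gives (ii).

For (iii), take $\tau_{\rm pool}=\sqrt m$. As $m\to\infty$, we have $\mathcal A^{\rm pool}\to1$ and $\mathcal A^{\rm lin}\to1/2$. Fix a large $m$, and then choose $b$ small in Theorem 3.1(i). ∎

## C Generalization beyond the Cue Pool

The upper bound extends to settings where agents perceive shared cues with noise, or where access depends on a cue's content.

Let $P$ be a law with support $\Omega$ in a product of $m$ finite sets. Let $s$ be a function on $\Omega$ with mean zero. Given $Y$, there are $N$ independent items $x_1,\dots,x_N$ with law $P_\epsilon\propto e^{\epsilon s}P$, where $\epsilon=(2Y-1)h/\sqrt N$. Agent $i$ sees coordinate $i$ of each item. Call a function *additive* if it is a sum of functions of single coordinates. Let $a$ be the $L^2(P)$ projection of $s$ onto the additive functions, and suppose that $\gamma:=\mathbb E_P[a^2]>0$.

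**Theorem C.1 (Dependent evidence).** *Suppose $\Omega$ contains a point $o$ and every point that differs from $o$ in one coordinate. (This holds whenever $P$ has full support.) Then, for small $b$,*
$$\limsup_{N\to\infty}\mathcal A_N(bN)\le\Phi(h\sqrt\gamma)+O(b^{2/3}).$$
*One report of $O(\log N)$ bits per agent attains the limiting accuracy $\Phi(h\sqrt\gamma)$.*

**Proof.** Put $A=N^{-1/2}\sum_ka(x_k)$. This is a sum of $m$ local reports. At $\epsilon=\theta/\sqrt N$ it converges to $\mathcal N(\gamma\theta,\gamma)$, uniformly in $|\theta|\le h$. Following its sign gives the second claim.

Let $\rho_\epsilon$ be the residual of $s$ after projection onto the additive functions in $L^2(P_\epsilon)$. Since $\rho_\epsilon=s-a+O(\epsilon)$, the centered function $(s-\mathbb E_{P_\epsilon}s)-(a-\mathbb E_{P_\epsilon}a)-\rho_\epsilon$ is $O(\epsilon)$. The score therefore has the form (8), with $V=0$ and $U=N^{-1/2}\sum_k\rho_\epsilon(x_k)$. Steps 1 and 4 of Appendix B.2 carry over. It remains to show that $\mathbb E_\theta[\mathbb E_\theta[U\mid\Pi]^2]=O(b)$.

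The signed measure $\nu=\rho_\epsilon P_\epsilon$ has zero marginal on each coordinate. For $x\in\Omega$, let $x^{(i)}$ be $o$ with coordinate $i$ taken from $x$, and set
$$\nu_x=\delta_x-\delta_o-\sum_i(\delta_{x^{(i)}}-\delta_o).$$
Each $\nu_x$ is supported in $\Omega$ and has zero marginals, and $\nu=\sum_x\nu(x)\nu_x$. Thus $\rho_\epsilon$ is a bounded linear combination of the bounded functions $r_x=\nu_x/P_\epsilon$. By the triangle inequality it suffices to treat each $r_x$ separately.

The function $r_x$ vanishes outside the box of points whose every coordinate agrees with $o$ or with $x$. Condition on which items lie in this box and on the values of all other items. The items in the box are then independent binary vectors, indexed by the coordinates where $x$ and $o$ differ. They satisfy the hypotheses of Theorem 3.2, with $p_*$ bounded below uniformly in $N$. The remaining agents have no private input, so any other agent can simulate their moves. Theorem 3.2 and Jensen's inequality give the required bound. ∎

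## D Asymmetric Priors

**Proposition D.1 (Arbitrary priors).** *Suppose $\Pr(Y=1)=p\in(0,1)$. Theorem 3.1(i) remains true, with constants also depending on $p$, when $\mathcal A^{\rm lin}$ is replaced by the limiting accuracy of the rule $\mathbf 1\{\log\frac p{1-p}+w\cdot\ell>0\}$.*

**Proof.** Steps 1–3 of Appendix B.2 are unchanged apart from constants. Define $c_0$ by $e^{-2hc_0}=p/(1-p)$, and put $\chi=\hat Y-\mathbf 1\{\tilde A>c_0\}$. Equation (9) becomes
$$f'(\theta)+(\gamma\theta-c_0)f(\theta)=\mathbb E_\theta[\chi(\tilde A-c_0+M)]+o(1).$$
As before, the right side is at most $O(\sigma^{4/3})+o(1)$. Integrating with the factor $e^{\gamma\theta^2/2-c_0\theta}$ gives the same bound for $e^{-hc_0}f(h)-e^{hc_0}f(-h)$. This quantity is a fixed positive multiple of the accuracy gain $pf(h)-(1-p)f(-h)$. ∎
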